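# Flexibility Analysis with Convex Recourse: Grid Search Has the Optimal Exponent Unless the Number of Constraints Is Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

The flexibility test asks whether every value of $p$ uncertain parameters admits a recourse action that satisfies $q$ constraints. Many process models are convex in the recourse variables. For such models, the test can be decided with margin $\epsilon$ by solving a convex problem at each of $O(\epsilon^{-p})$ grid points. We determine whether smoothness in the uncertain parameters allows a method to do better. For every fixed $q$ it does: for twice continuously differentiable constraints, we give a black-box algorithm whose exponent is at most $p-p^2/(4(p+q))$, for any number of recourse variables. However, the saving of every algorithm tends to zero as $q$ grows, even when all constraints are affine in the uncertain parameters. The worst-case exponent under convex recourse is therefore exactly $p$, and no fixed number of constraints attains it. We obtain the same exponent for the size of piecewise polynomial decision rules and, under the Strong Exponential Time Hypothesis, for the time needed to test fully known linear models.

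*Key words:* Flexibility analysis, Convex recourse, Black-box optimization, Algorithm-independent lower bounds

## 1. Introduction

A process must remain operable when its parameters move away from their nominal values, and it can usually adjust control inputs to do so. Halemane and Grossmann [1] expressed this requirement as a max-min-max problem. They showed that, when the constraints are jointly convex in the parameters and the controls, only the vertices of the uncertainty set need to be checked. Joint convexity is easily lost, for example when an uncertain coefficient multiplies a control input. The active constraint strategy of Grossmann and Floudas [2] can locate non-vertex critical points, but it requires the model equations.

Kudva, Tang, and Paulson [3] recently introduced BoFlex, which decides the test from noisy simulations when the constraints belong to a reproducing kernel Hilbert space (RKHS). Their guarantee depends on the information gain of a Gaussian process over the joint space of uncertain and recourse variables, so it deteriorates as controls are added. They identify three directions for further work: scalability, algorithm-independent lower bounds, and the use of prior physical knowledge.

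Convexity in the recourse variables connects these directions. It holds in all three examples of [3] that are given in closed form. It also makes each recourse problem solvable with a number of simulations that is polynomial in the number of controls [4]. What remains is the search over the $p$ uncertain parameters. A grid needs on the order of $\epsilon^{-p}$ points. Without recourse, Matérn smoothness $\nu$ lowers this exponent to the optimal value $p/\nu$ [5, 6]. It is natural to hope that the two benefits can be combined.

Existing results do not settle this question. Akhavan et al. [7] show that gridding is optimal for contextual convex bandits, but they treat Hölder exponents up to one, where there is no higher smoothness to exploit. Maheshwari et al. [8] give upper bounds for nonconcave-convex max-min problems in terms of a near-optimality dimension. Savings over a grid are known for concavely parameterized objectives [9], and interpolation of optimizers is well understood for jointly convex programs [10]. For known equations, a single complicating variable can already make a linear problem NP-hard [11, 12]; see also the recent study of parametric constraint matrices in [13]. NP-hardness alone does not identify the exponent of $1/\epsilon$.

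In this paper, we show that the two benefits cannot be combined. Even if each constraint is affine in the uncertain parameters, every algorithm needs an exponent that approaches $p$ as the number of constraints grows. We also give an algorithm that improves on the grid by a power of $\epsilon$ for each fixed number of constraints. Thus the innermost maximization of the flexibility test, which contributes only a constant factor to the bounds of [3], controls the exponent here. Table 1 summarizes the results.

| Structure of the constraints | Worst-case exponent | Source |
|---|---|---|
| Jointly convex | $0$ | [1] |
| Fixed recourse, $f_j=a_j(\theta)+b_j(z)$ with $b_j$ convex | $p/2$ | Proposition 1 |
| Convex recourse, $q$ constraints, $q/p$ large | $p\,\big(1-(p/q)^{\Theta(1)}\big)$ | Corollary 1 |
| Convex recourse, any number of constraints | $p$ | Corollary 1 |

*Table 1: Exponents for constraints that are twice continuously differentiable in $\theta$. Observation noise adds $2$ to each entry.*

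Section 2 states the problem and Section 3 collects the tools that we use. Section 4 presents the algorithm and the main theorems. Section 5 extends the lower bound to decision rules and to equation-oriented models. We conclude in Section 6 and give all proofs in Section 7.

## 2. Problem Formulation

Let $\Theta=[0,1]^p$, let $\mathcal Z\subseteq[-1,1]^n$ be a known nonempty compact convex set, and let $f_1,\dots,f_q$ be unknown continuous functions on $\Theta\times\mathcal Z$. Define

$$
\phi(\theta,z)=\max_{1\le j\le q}f_j(\theta,z),\qquad \psi(\theta)=\min_{z\in\mathcal Z}\phi(\theta,z),\qquad \chi=\max_{\theta\in\Theta}\psi(\theta). \tag{1}
$$

The system is flexible if $\chi\le0$. A *simulation* at $(\theta,z)$ returns all $q$ constraint values, each with independent zero-mean $R$-sub-Gaussian noise. The case $R=0$ is allowed.

An algorithm chooses simulations adaptively, may be randomized, and stops almost surely. For $\epsilon\in(0,1/2]$, it is *$(\epsilon,\delta)$-correct* on a class of models if, with probability at least $1-\delta$, it declares "flexible" when $\chi\le-\epsilon$ and "not flexible" when $\chi\ge\epsilon$. We write $|\cdot|$ for the Euclidean norm and fix $\beta\in(1,2]$.

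**Assumption 1.** *For every $j$ and $\theta$, the function $f_j(\theta,\cdot)$ is convex, 1-Lipschitz, and bounded by 1 in absolute value.*

**Assumption 2.** *For every $j$ and $z$, the function $f_j(\cdot,z)$ is differentiable, $|\nabla_\theta f_j|\le1$, and*

$$
|f_j(\theta',z)-f_j(\theta,z)-\nabla_\theta f_j(\theta,z)\cdot(\theta'-\theta)|\le|\theta'-\theta|^\beta\quad\text{for all }\theta,\theta'\in\Theta.
$$

The constants equal to 1 are normalizations. Apart from convexity, both assumptions hold after rescaling for any ball in a Matérn-$\nu$ RKHS with $\nu>\beta$.

For a fixed $R$, the *exponent* $\alpha(p,q)$ is the infimum of the numbers $\alpha$ with the following property. For every $n$ and $\mathcal Z$, there are algorithms that are $(\epsilon,1/4)$-correct under Assumptions 1 and 2 and use $O\big(\epsilon^{-\alpha}(1+R^2\epsilon^{-2})\big)$ simulations in expectation as $\epsilon\to0$.

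## 3. Background

### 3.1. Solving One Recourse Problem

Since $\phi(\theta,\cdot)$ is convex, a single recourse problem is inexpensive.

**Lemma 1** (Based on [4]). *Let Assumption 1 hold. Given $\theta$ and $\xi,\delta\in(0,1/2]$, one can find a point $z$ that satisfies $\phi(\theta,z)\le\psi(\theta)+\xi$ with probability at least $1-\delta$, using $\mathrm{poly}(n,\ln(q/(\xi\delta)))\,(1+R^2\xi^{-2})$ simulations.*

### 3.2. Geometric and Statistical Tools

We use four standard facts. The first three are covered in [14].

**(F1)** For $0<v\le1/2$, some set of $O_p(v^{-1}\ln(1/v))$ points meets every compact convex subset of $[-1,2]^p$ of volume at least $v$. This combines the $\varepsilon$-net theorem for ellipsoids with John's theorem.

**(F2)** (Johnson–Lindenstrauss.) For $N$ points in a Euclidean space and $\xi\in(0,1/2]$, there is a linear map into dimension $O(\xi^{-2}\ln N)$ that preserves their squared distances within factors $1\pm\xi$.

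**(F3)** (Warren.) A family of $N\ge p$ polynomials of degree at most $D\ge1$ on $\mathbb R^p$ has $O_p((ND)^p)$ sign patterns.

**(F4)** (Change of measure [15, Lemma 1].) Suppose that an algorithm distinguishes two models with error probabilities at most $\delta\le1/4$. Then, under the first model, the expected sum of the Kullback–Leibler divergences of its observations is at least $\ln(1/(2.4\delta))$.

## 4. Flexibility Tests with Convex Recourse

### 4.1. Combining Recourse Actions

Set $A=1+3\sqrt p$ and $\tau=(\epsilon/(24\sqrt p))^{1/\beta}$. A *visit* to $x\in\Theta$ has three steps.

1. Use Lemma 1 to find $z_x$ with $\phi(x,z_x)\le\psi(x)+\epsilon/8$.
2. Estimate $\phi(x,z_x)$ within $\epsilon/8$. If the estimate exceeds $\epsilon/4$, declare "not flexible" and stop the algorithm.
3. Estimate the Jacobian of $f(\cdot,z_x)$ at $x$ by one-sided differences inside $\Theta$, with step $\tau$ and function values accurate to $\tau^\beta$. Call the result $T_x\in\mathbb R^{q\times p}$.

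A completed visit gives the vector-valued model

$$
U_x(\theta)=T_x(\theta-x)+A|\theta-x|^\beta\,\mathbf 1.
$$

Convexity allows us to mix the actions found so far. If $X$ is the set of visited points and $\Delta$ denotes a probability simplex, define

$$
u(\theta)=\min_{\mu\in\Delta_X}\max_j\sum_{x\in X}\mu_x[U_x(\theta)]_j=\max_{\lambda\in\Delta_q}\min_{x\in X}\lambda\cdot U_x(\theta). \tag{2}
$$

The equality is linear programming duality. We show in Section 7.2 that $\psi\le\epsilon/2+u$.

### 4.2. The Algorithm

Let $p_1=\lceil(p+1)/2\rceil$ and $p_2=\lfloor(p+1)/2\rfloor$, and put

$$
s=\frac{p_1p_2}{q+p_1+p_2/(\beta-1)},\qquad \kappa=\frac{\epsilon}{40A},\qquad \gamma=\kappa^{s/p_1},\qquad \rho=\frac\kappa\gamma. \tag{3}
$$

Let $\sigma_i$ be the volume of the unit ball of $\mathbb R^i$, with $\sigma_0=1$, and set $v=\sigma_{p-p_1}(\rho/4)^{p_1}\kappa^{p-p_1}/p_1!$.

> **Algorithm 1** Flexibility test with convex recourse
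>
> 1. Take the set in (F1) for volume $v$ and project it onto $\Theta$. Call the result $X_0$.
> 2. Visit every point of $X_0$.
> 3. **While** $\max_\theta u(\theta)\ge\epsilon/2$, visit a maximizer of $u$ and update $u$.
> 4. Declare "flexible".

### 4.3. Theoretical Results

Our first result shows that the grid can always be improved when the number of constraints is fixed.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Algorithm 1 can be implemented so that it is $(\epsilon,\delta)$-correct and makes at most*

$$
C_{p,q}\,\epsilon^{-p+s}\ln(1/\epsilon)
$$

*visits. Each visit uses $C_{p,q}\,\mathrm{poly}(n,\ln(1/(\epsilon\delta)))\,(1+R^2\epsilon^{-2})$ simulations.*

The proof attaches a multiplier $\lambda$ from (2) to every point that is still uncertified after Line 2. Nearby points with similar multipliers cannot surround a visited point. They must therefore lie close to a few Lipschitz graphs of about half the ambient dimension. The number of distinguishable multipliers grows with $q$, which is why the saving $s$ shrinks.

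Our main result shows that the saving must shrink for every algorithm.

**Theorem 2.** *Let $p\ge1$ and $k\ge24$ be integers, and put $\eta=2\log_2(128k)/k$. There are dimensions $n=q\le C_0pk^3$, with $C_0$ an absolute constant, for which the following holds. For all sufficiently small $\epsilon$ and all $\delta\le1/4$, under $\mathcal N(0,R^2)$ noise, every $(\epsilon,\delta)$-correct algorithm uses at least*

$$
c\,\epsilon^{-p/(1+2\eta)}\big(1+R^2\epsilon^{-2}\ln(1/\delta)\big) \tag{4}
$$

*simulations in expectation on some model. This holds for the class of models that satisfy Assumptions 1 and 2 and whose constraints are all affine in $\theta$, in either of the following settings:*

*(a) $\mathcal Z=[-1,1]^n$;*

*(b) $\mathcal Z$ is a certain compact convex set that does not depend on $\epsilon$, and every $f_j$ has norm at most 1 in the Matérn-$\nu$ RKHS on $\Theta\times\mathcal Z$, where $\eta(2\nu+p)<4$.*

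*The constant $c>0$ depends only on $p$, $k$, and, in (b), the kernel.*

The dimensions $n$ and $q$ stay fixed as $\epsilon\to0$, and $\eta\to0$ as $k\to\infty$. Part (b) therefore applies to every Matérn smoothness, under the type of RKHS assumption made in [3].

Each half of these problems is easy on its own. With exact simulations, the dependence on $\theta$ at a fixed $z$ is determined by $p+1$ evaluations, and the recourse problem at a fixed $\theta$ takes polylogarithmically many. Yet the full test costs almost as much as a grid.

**Corollary 1.** *There is an absolute constant $C$ such that, for $q\ge Cp$,*

$$
p-Cp\Big(\frac pq\Big)^{1/3}\ln\frac qp\ \le\ \alpha(p,q)\ \le\ p-\frac{(\beta-1)p^2}{4(p+q)}. \tag{5}
$$

*The upper bound holds for all $q\ge1$. In particular, $\sup_q\alpha(p,q)=p$, and the supremum is not attained.*

The exponent $p$ requires products of uncertain and recourse variables. Without them it is halved.

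**Proposition 1.** *Let $\beta=2$, and restrict attention to models of the form $f_j(\theta,z)=a_j(\theta)+b_j(z)$. The supremum over $q$ of the exponents of these classes is $p/2$.*

### 4.4. Practical Implementation

The margin need not be known in advance. When its estimates are accurate, Algorithm 1 declares "not flexible" only if $\chi>0$. When it is run on $f+\epsilon$, it declares "flexible" only if $\chi<0$. One can therefore alternate these two runs for $\epsilon=1/2,1/4,\dots$, with summable failure probabilities, and accept the first such declaration. This stops once $\epsilon\le|\chi|$.

As in [3], we count simulations and regard optimization of the surrogate as cheap. Evaluating $u$ at one point is a linear program whose size does not depend on $n$.

## 5. Extending the Lower Bound to Known Models

### 5.1. Decision Rules

Adjustable robust optimization replaces optimal recourse by a decision rule. The simplest rule is a table of constant actions, as in finite adaptability [16]. For a flexible system that is Lipschitz in $\theta$, a table with $O(\epsilon^{-p})$ entries violates the constraints by at most $\epsilon$. In the worst case, affine or polynomial pieces do not lower this exponent.

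**Theorem 3.** *For $p,k,\eta,n,q$ as in Theorem 2, there is a single flexible model on $\Theta\times[-1,1]^n$, affine in $\theta$ and satisfying Assumptions 1 and 2, with the following property. Let $\epsilon$ be sufficiently small, and let $P_1,\dots,P_J:\mathbb R^p\to\mathbb R^n$ be polynomial maps of degree at most $D$, where $D\ge1$. Suppose that every $\theta\in\Theta$ has an index $i$ with $P_i(\theta)\in[-1,1]^n$ and $\phi(\theta,P_i(\theta))\le\epsilon$. Then*

$$
JD^p\ge c_{p,k}\,\epsilon^{-p(1-3\eta)}.
$$

Up to a constant, $JD^p$ is the number of coefficients in the rule. The regions on which the pieces are used may have any shape.

### 5.2. Equation-Oriented Linear Models

A *linear model* consists of a polytope $\mathcal Z$ given by linear constraints, together with functions $f_j$ that are affine in $\theta$ and in $z$ separately and 1-Lipschitz in $\theta$. All coefficients are rational and known. A grid decides the test by solving $O(\epsilon^{-p})$ linear programs.

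The Strong Exponential Time Hypothesis (SETH) [17] implies that there is no $\xi>0$ for which satisfiability of formulas in conjunctive normal form with $V$ variables can be decided in time $2^{(1-\xi)V}$ times a polynomial in the input size.

**Theorem 4.** *Assume SETH, and fix $p\ge1$ and $\xi\in(0,p)$. No algorithm distinguishes $\chi\le-\epsilon$ from $\chi\ge\epsilon$ for all linear models with $p$ uncertain parameters in time $\epsilon^{-p+\xi}$ times a polynomial in the input size.*

## 6. Conclusions

Convex recourse removes the number of control inputs from the exponent of the flexibility test, but it does not preserve the benefit of smoothness in the uncertain parameters. The worst-case exponent is that of a grid. This holds for simulations, for the size of decision rules and, conditionally, for computation with known linear equations. A bound on the number of constraints always permits a polynomial saving.

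Two questions remain open. First, we have not determined $\alpha(p,q)$ exactly for fixed $q$: the relative saving in (5) lies between the orders $p/q$ and $(p/q)^{1/3}\ln(q/p)$. Second, Theorem 2(a) uses one known convex constraint that is not smooth in $z$, while Theorem 2(b) uses a non-polyhedral recourse set. Jointly smooth constraints on a box may admit smaller exponents. All of our bounds concern the worst case, and particular process models can be much easier.

## 7. Proofs

### 7.1. Proof of Lemma 1

**Proof.** By [4, Corollary 1], a convex Lipschitz function on a rounded convex body can be minimized to expected error $O(\xi)$ from evaluations of any function uniformly within $\xi/n$ of it. The number of evaluations is $n^{4.5}$ times logarithmic factors. Since $\mathcal Z$ is known, rounding it within its affine hull requires no simulations.

Following [4, Section 6], move each query to a net of $\mathcal Z$ whose mesh is a small multiple of $\xi/n$, and average repeated simulations there. The net has log-cardinality $O(n\ln(n/\xi))$. Hence $\mathrm{poly}(n,\ln(q/(\xi\delta)))(1+R^2\xi^{-2})$ repetitions make all $q$ averages at all net points accurate to a small multiple of $\xi/n$, with probability at least $1-\delta/2$. Only the averages requested by the solver are generated. Their maximum is a uniform approximation of $\phi(\theta,\cdot)$. By Markov's inequality, the best of $O(\ln(1/\delta))$ runs has the required accuracy with probability at least $1-\delta/2$. ∎

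### 7.2. Proof of Theorem 1

In this subsection, $C$ depends only on $p$ and $q$, and $B$ is the closed unit ball of $\mathbb R^p$. We first suppose that every estimate has its prescribed accuracy.

**Lemma 2.** *The rows of each $T_x$ have norm at most $A$, and $\psi\le\epsilon/2+u$. The points visited in Line 3 are at mutual distance at least $10\kappa$.*

**Proof.** Each difference quotient has error at most $3\tau^{\beta-1}$. Each row of $T_x$ therefore has error at most $3\sqrt p\,\tau^{\beta-1}$, which gives the first claim.

A completed visit has $f_j(x,z_x)\le3\epsilon/8$ for all $j$. Assumption 2, the inequality $\tau^{\beta-1}t\le\tau^\beta+t^\beta$, and the identity $3\sqrt p\,\tau^\beta=\epsilon/8$ give

$$
f_j(\theta,z_x)\le\epsilon/2+[U_x(\theta)]_j.
$$

Applying convexity to the action $\sum_x\mu_xz_x$ proves the second claim.

Finally, if $x$ has been visited and $|\theta-x|\le1$, then $u(\theta)\le2A|\theta-x|$. A point with $u(\theta)\ge\epsilon/2$ is thus at distance at least $\epsilon/(4A)=10\kappa$ from $x$. ∎

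The function $u$ can only decrease as visits are added. By (2), every point $\theta$ visited in Line 3 has a multiplier $\lambda(\theta)\in\Delta_q$ with

$$
\lambda(\theta)\cdot U_x(\theta)\ge\epsilon/2\quad\text{for all }x\in X_0. \tag{6}
$$

Put $h=\gamma^{1/(\beta-1)}$. By (3), the inequality $\rho\le h$ is equivalent to $p_2\le q+p_1$. Hence $\kappa\le\rho\le h\le1$.

Partition $\Theta\times\Delta_q$ into at most $Ch^{-p}\gamma^{-(q-1)}$ cells, each of Euclidean diameter at most $h$ in $\theta$ and $\ell_1$ diameter at most $\gamma$ in $\lambda$. Fix a cell, and let $E$ be the set of points $\theta$ visited in Line 3 for which $(\theta,\lambda(\theta))$ lies in that cell. For $\theta\in E$, define

$$
K_\theta=\operatorname{conv}\{\theta+a_y(y-\theta):y\in E\},\qquad a_y=\min\{1,\rho/|y-\theta|\},\quad a_\theta=1.
$$

**Lemma 3.** *For every $\theta\in E$, we have $\operatorname{vol}(K_\theta+\kappa B)<v$.*

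**Proof.** Otherwise the set in (F1) meets $K_\theta+\kappa B$. Projection onto $\Theta$ does not increase distances to $K_\theta\subseteq\Theta$. So there are $x\in X_0$ and $\bar y\in K_\theta$ with $|x-\bar y|\le\kappa$.

Write $\bar y=\sum_y\pi_y(\theta+a_y(y-\theta))$ with $\pi\in\Delta_E$. Let $\mu$ put mass $\pi_ya_y$ on each $y\ne\theta$ and its remaining mass on $\theta$. Then $\mu$ has mean $\bar y$ and $\int|y-\theta|\,d\mu\le\rho$. It follows that

$$
\int|y-x|\,d\mu\le\int|y-\theta|\,d\mu+|\theta-\bar y|+|\bar y-x|\le3\rho.
$$

For $y\in E$ we also have $|y-x|\le2h$, so $|y-x|^\beta\le2\gamma|y-x|$. Averaging (6) gives

$$
\begin{aligned}
\frac\epsilon2&\le\int\lambda(y)\cdot U_x(y)\,d\mu\\
&=\lambda(\theta)\cdot T_x(\bar y-x)+\int(\lambda(y)-\lambda(\theta))\cdot T_x(y-x)\,d\mu+A\int|y-x|^\beta d\mu\\
&\le A\kappa+3A\gamma\rho+6A\gamma\rho=10A\kappa=\frac\epsilon4,
\end{aligned}
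$$

which is a contradiction. ∎

The next proof uses a discrete form of the cone criterion for Lipschitz graphs [18, Chapter 15].

**Lemma 4.** *We have $|E|\le C(h/\rho)^{p_1-1}\gamma^{-p_1}$.*

**Proof.** Fix $\theta\in E$. The points of $E$ within distance $\rho$ of $\theta$ lie in $K_\theta$, and the balls of radius $\kappa$ around them are disjoint. By Lemma 3, there are at most $Cv/\kappa^p\le C\gamma^{-p_1}$ such points. It therefore suffices to show that a maximal $\rho$-separated subset $E'\subseteq E$ has at most $C(h/\rho)^{p_1-1}$ points.

There is a subspace $V_\theta$ of dimension $p_1-1$ such that $K_\theta-\theta$ lies within distance $\rho/4$ of $V_\theta$. If there were none, we could successively choose $p_1$ vectors in $K_\theta-\theta$, each farther than $\rho/4$ from the span of the earlier ones. Together with the origin, they would span a simplex of $p_1$-dimensional volume at least $(\rho/4)^{p_1}/p_1!$. Its product with an orthogonal ball of radius $\kappa$ has volume at least $v$, contrary to Lemma 3.

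By the definition of $K_\theta$, we obtain

$$
\operatorname{dist}(y-\theta,V_\theta)\le|y-\theta|/4\quad\text{for all }y\in E\text{ with }|y-\theta|\ge\rho.
$$

Choose a family of at most $C$ subspaces of dimension $p_1-1$ whose orthogonal projections approximate every projection of that rank within $1/4$ in operator norm. Assign each $\theta\in E'$ to a member $V$ that approximates $V_\theta$. If distinct points $\theta,y\in E'$ are assigned to the same $V$, then $\operatorname{dist}(y-\theta,V)\le|y-\theta|/2$. Their projections onto $V$ are therefore at least $\rho/2$ apart. These projections lie in a set of diameter at most $h$, so there are at most $(5h/\rho)^{p_1-1}$ of them. ∎

**Proof.** [Theorem 1] If a visit to $x$ declares "not flexible", then $\psi(x)>0$. If Line 4 is reached, then $\chi<\epsilon$ by Lemma 2. The answer is thus correct whenever $|\chi|\ge\epsilon$.

The volume $v$ is a constant multiple of $\kappa^p\gamma^{-p_1}=\kappa^{p-s}$, so Line 2 makes at most $C\kappa^{-p+s}\ln(1/\kappa)$ visits. By Lemma 4, the identity $p_1+p_2=p+1$, and (3), the number of visits in Line 3 is at most

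$$
Ch^{-p}\gamma^{-(q-1)}\Big(\frac{h\gamma}\kappa\Big)^{p_1-1}\gamma^{-p_1}
=C\kappa^{-(p_1-1)}\gamma^{-q-p_2/(\beta-1)}=C\kappa^{-p+s}.
$$

Let $N$ be the sum of these bounds. Give each visit failure probability $\delta/N$, and stop with an arbitrary answer if more than $N$ visits are requested. Lemma 1, sub-Gaussian concentration, and a union bound complete the proof. ∎

### 7.3. Proof of Theorem 2

We construct a fixed set of bilinear constraints that forces the recourse action to reveal $\theta$ almost to precision $\epsilon$. Actions for distinguishable values of $\theta$ will be far apart compared with $\epsilon$, which leaves room to hide a convex obstacle at any one of them.

Put $b=2^k$, $H=2\sqrt k$, and $r=1/(32H^2)=1/(128k)$. Then $r^2=b^{-\eta}$. Since $k\ge24$, we have $\eta\le1$ and $r\ge1/b$. In this subsection, $c$ and $C$ denote positive constants that do not depend on $\epsilon$, $\delta$, $R$, or the levels $l$ and $L$.

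The first lemma is a skew-symmetric form of the known low-rank approximation of the greater-than matrix; see [19].

**Lemma 5.** *There are $m=O(k^3)$, a skew-symmetric bilinear form $\omega$ on $\mathbb R^m$ with $|\omega(x,y)|\le|x||y|$, and vectors $g_0,\dots,g_{b-1}$ of norm at most $H$, such that $\omega(g_d,g_e)\ge1$ whenever $d>e$.*

**Proof.** Take orthonormal vectors indexed by the binary strings of length less than $k$. Write $d$ in binary as $d_1\cdots d_k$, with the most significant bit first. Let $a_d$ be the sum of the vectors indexed by the prefixes $d_1\cdots d_{i-1}$ for which $d_i=1$. Define $a'_d$ in the same way using $d_i=0$. Then

$$
\langle a_d,a'_e\rangle=\mathbf 1\{d>e\},\qquad |a_d|^2+|a'_d|^2=k.
$$

Apply (F2) with $\xi=1/(4k)$ to the points $0,\pm a_d,\pm a'_d$, and call the resulting map $P$. By polarization, $P$ changes each $\langle a_d,a'_e\rangle$ by at most $1/4$. The claim holds with

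$$
g_d=\sqrt2\,(Pa_d,Pa'_d),\qquad \omega((x,x'),(y,y'))=\langle x,y'\rangle-\langle x',y\rangle.\qquad∎
$$

We next repeat this finite ordering at every scale without increasing the dimension. The correction $S$ below is the area term in the multiplication law of the Heisenberg group. Curves that are ordered by the vertical coordinate of that group are studied in [20].

Write $x\in[0,1]$ as $\sum_{l\ge0}x_lb^{-l-1}$, fixing one expansion when there are two. For $x\ne y$, let $\ell(x,y)$ be the first index at which their digits differ.

**Lemma 6.** *There are bounded maps $t,t^*:[0,1]\to\mathbb R^{m+2}$, with the first coordinate of $t$ equal to 1, such that for all $x\ne y$,*

$$
(x-y)\langle t^*(x),t(y)\rangle\ge\tfrac12|x-y|^{1+\eta}, \tag{7}
$$

$$
c\,r^{\ell(x,y)}\le|t(x)-t(y)|\le C\,r^{\ell(x,y)}. \tag{8}
$$

**Proof.** For digit sequences, define

$$
W(x)=\sum_{l\ge0}r^lg_{x_l},\qquad S(x)=\sum_{l<l'}r^{l+l'}\omega(g_{x_l},g_{x_{l'}}),
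$$

$$
F(x,y)=\omega(W(x),W(y))+S(x)-S(y).
$$

Then $|W|\le2H$, $|S|\le2H^2$, $|F|\le8H^2$, and $F(y,x)=-F(x,y)$. With $t(y)=(1,S(y),W(y))$, we can write $F(x,y)=\langle t^*(x),t(y)\rangle$ for a bounded map $t^*$.

Suppose that $x$ consists of a digit $d$ followed by a sequence $x'$, and $y$ of a digit $e$ followed by $y'$. We have

$$
W(x)=g_d+rW(x'),\qquad S(x)=r\,\omega(g_d,W(x'))+r^2S(x').
$$

Substitution gives

$$
F(x,y)=\omega(g_d,g_e)+r\,\omega\big(g_d-g_e,\,W(x')+W(y')\big)+r^2F(x',y'). \tag{9}
$$

If $d=e$, then (9) reduces to $F(x,y)=r^2F(x',y')$. If $d>e$, it gives $F(x,y)\ge1-8rH^2-8r^2H^2\ge1/2$.

Now let $x>y$ and $l=\ell(x,y)$. Then $x_l>y_l$ and $x-y\le b^{-l}$. Removing the common digits one at a time gives

$$
F(x,y)\ge\tfrac12r^{2l}=\tfrac12b^{-l\eta}\ge\tfrac12|x-y|^\eta.
$$

Together with antisymmetry, this proves (7).

For $d\ne e$, we have $1\le|\omega(g_d-g_e,g_e)|\le H|g_d-g_e|$. Consequently,

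$$
\frac{r^l}{2H}\le r^l\Big(\frac1H-4rH\Big)\le|W(x)-W(y)|\le4Hr^l.
$$

Finally, $|F(x,y)|\le8H^2r^{2l}$, so

$$
|S(x)-S(y)|\le|F(x,y)|+|\omega(W(x)-W(y),W(y))|\le Cr^l.
$$

This proves (8). ∎

We now define the intended recourse action. For $y\in\Theta$, let $z^0(y)$ list the blocks $t(y_i)$ and $y_it(y_i)$ for $i=1,\dots,p$, followed by $|y|^2$. The last entry is needed only for Proposition 1. With $M=2\sup_y|z^0(y)|$, set

$$
z^*(y)=\frac1M\Big(z^0(y),\sqrt{M^2-|z^0(y)|^2}\Big)\in\mathbb R^n,\qquad n=2p(m+2)+2.
$$

This is a unit vector. For distinct $y,y'\in\Theta$, let $\ell(y,y')$ be the first index at which the digits of some coordinate differ. By (8) and $r\ge1/b$, there is a constant $C_1\ge1$ with

$$
C_1^{-1}r^{\ell(y,y')}\le|z^*(y)-z^*(y')|\le C_1r^{\ell(y,y')}. \tag{10}
$$

Let $K$ be the closed convex hull of $z^*(\Theta)$. For $z\in\mathbb R^n$, let $z_{(i)}$ and $z'_{(i)}$ be the blocks in the positions of $t(y_i)$ and $y_it(y_i)$. Define

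$$
G_i(\theta,z)=\theta_iz_{(i)}-z'_{(i)},\qquad G=(G_1,\dots,G_p),
$$

$$
\Gamma(\theta,z)=\max\{\|G(\theta,z)\|_\infty,\ \operatorname{dist}(z,K)\}.
$$

We have $G_i(\theta,z^*(y))=(\theta_i-y_i)t(y_i)/M$. In particular, $\Gamma(\theta,z^*(\theta))=0$ for every $\theta$. By a *level-$L$ cell* we mean a cube in the regular partition of $\Theta$ with side $b^{-L}$.

**Lemma 7.** *If $\theta$ is the center of a level-$L$ cell and $z\in[-1,1]^n$, then*

$$
\max\{|z-z^*(\theta)|^2,\ 1-|z|^2\}\le Cr^{2L}+Cb^{L(1+\eta)}\,\Gamma(\theta,z). \tag{11}
$$

**Proof.** First let $z=\int z^*(y)\,d\mu(y)$ for a finitely supported probability measure $\mu$. By (7),

$$
\int\|\theta-y\|_\infty^{1+\eta}d\mu\le2M\sum_{i=1}^p\langle t^*(\theta_i),G_i(\theta,z)\rangle\le C\|G(\theta,z)\|_\infty. \tag{12}
$$

By Markov's inequality, the mass outside the interior of the cell is at most $Cb^{L(1+\eta)}\|G(\theta,z)\|_\infty$. For $y$ in the interior, (10) gives $|z^*(y)-z^*(\theta)|\le C_1r^L$. Since every $z^*(y)$ is a unit vector,

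$$
|z-z^*(\theta)|^2+(1-|z|^2)=\int|z^*(y)-z^*(\theta)|^2d\mu\le Cr^{2L}+Cb^{L(1+\eta)}\|G(\theta,z)\|_\infty.
$$

Both terms on the left are nonnegative. This proves (11) on the convex hull, and on $K$ by continuity.

For general $z$, apply the bound to the nearest point of $K$. Both quantities on the left of (11), and the map $G(\theta,\cdot)$, are Lipschitz on the cube. They therefore change by at most $C\operatorname{dist}(z,K)$. ∎

**Proof.** [Theorem 2] Fix a smooth function $\zeta:\mathbb R^n\to[0,1]$ that equals 1 on the unit ball and vanishes outside the ball of radius 2. Put $\Lambda=\max\{1,\frac32\sup\|\nabla^2\zeta\|\}$.

*Test points.* For a level $l\ge1$, let $w=r^l/(5C_1)$ and $N=b^{pl}$. In each of the $N$ level-$l$ cells, choose the center $\theta^a$ of one level-$(l+l_0)$ cell, and put $z^a=z^*(\theta^a)$. By (10), the points $z^a$ are at mutual distance at least $5w$.

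Choose $l_0$, independently of $l$, so that the first term on the right of (11) is at most $w^2/(2\Lambda)$ when $L=l+l_0$. Since $w^2$ is a constant multiple of $b^{-l\eta}$, Lemma 7 gives a constant $c_1>0$ such that

$$
\Gamma(\theta^a,z)\le c_1b^{-l(1+2\eta)}\quad\Longrightarrow\quad|z-z^a|\le w\ \text{ and }\ 1-|z|^2\le w^2/\Lambda. \tag{13}
$$

*The models.* Fix a small constant $c_0>0$. Let $l$ be the largest integer with $2\epsilon/c_0\le c_1b^{-l(1+2\eta)}$. Then

$$
N\ge c\,\epsilon^{-p/(1+2\eta)},\qquad w^2\ge c\,\epsilon^{\eta/(1+2\eta)}. \tag{14}
$$

All models share the constraint function $c_0\operatorname{dist}(z,K)-\epsilon$ and the coordinates of $\pm c_0G(\theta,z)-\epsilon\mathbf 1$. Each has one further constraint, so $q=2p(m+2)+2=n$. In model 0 and in model $a\in\{1,\dots,N\}$, respectively, this constraint is

$$
f^0(z)=\frac{\Lambda\epsilon}{w^2}(|z|^2-1)-\epsilon,\qquad f^a(z)=f^0(z)+3\epsilon\,\zeta\Big(\frac{z-z^a}w\Big).
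$$

The choice of $\Lambda$ makes each $f^a$ convex. All constraints are affine in $\theta$, and $\epsilon/w^2\to0$ by (14). Hence Assumptions 1 and 2 hold when $c_0$ and $\epsilon$ are small.

For (a), take $\mathcal Z=[-1,1]^n$. For (b), take $\mathcal Z=K$, on which the distance constraint is constant. Up to equivalence of norms, the Matérn RKHS is the restriction of the Sobolev space of order $\nu+(p+n)/2$ on $\mathbb R^{p+n}$ [21]. After multiplication by a fixed cutoff, the polynomial parts of the constraints have arbitrarily small norm when $c_0$ and $\epsilon$ are small. By scaling and (14), the bump multiplied by a fixed cutoff in $\theta$ has norm at most

$$
C\epsilon\,w^{n/2-\nu-(p+n)/2}=C\epsilon\,w^{-\nu-p/2}\le C\epsilon^{1-\eta(2\nu+p)/4}.
$$

This tends to zero, so the norm condition in (b) holds.

*Their values.* In model 0, the action $z^*(\theta)$ makes every constraint equal to $-\epsilon$. Thus $\chi\le-\epsilon$.

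In model $a$, consider $\theta^a$ and any $z\in\mathcal Z$. If $c_0\Gamma(\theta^a,z)\ge2\epsilon$, then one of the shared constraints is at least $\epsilon$. Otherwise (13) applies, and $f^a(z)\ge-\epsilon-\epsilon+3\epsilon=\epsilon$. Thus $\chi\ge\epsilon$.

*Counting simulations.* We finish with the usual argument for disjoint bumps, as in [5]. Let $N_a$ be the number of simulations with $|z-z^a|\le2w$. These regions are disjoint. Models 0 and $a$ differ only in the $a$-th region, in one constraint, and by at most $3\epsilon$.

Couple the two runs until their first simulation in that region. Correctness gives $\mathbb P_0(N_a\ge1)\ge1-2\delta\ge1/2$. If $R>0$, then (F4) also gives

$$
\mathbb E_0[N_a]\,\frac{9\epsilon^2}{2R^2}\ge\ln\frac1{2.4\delta}\ge c\ln\frac1\delta.
$$

Summing over $a$ and using (14) proves (4). ∎

### 7.4. Proofs of Corollary 1 and Proposition 1

**Proof.** [Corollary 1] Since $p_1p_2\ge p(p+2)/4$, we have

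$$
s\ge\frac{(\beta-1)p_1p_2}{p+q+1}\ge\frac{(\beta-1)p^2}{4(p+q)}.
$$

The upper bound follows from Theorem 1. For the lower bound, apply Theorem 2(a) with $k=\lfloor(q/(C_0p))^{1/3}\rfloor$, adding constant constraints equal to $-1$ if necessary. This gives $\alpha(p,q)\ge p/(1+2\eta)\ge p-2p\eta$, where $\eta=O(k^{-1}\ln k)$. ∎

**Proof.** [Proposition 1] The upper bound uses interpolation of optimizers, as in [10]. Take a grid of spacing $h$. Write $\theta=\sum_x\mu_xx$ as a convex combination of the vertices of its cell, and let $z_x$ be optimal at $x$. Assumption 2 gives $a_j(\theta)\le\sum_x\mu_xa_j(x)+ph^2$. Since $b_j$ is convex, the action $\sum_x\mu_xz_x$ shows that

$$
\psi(\theta)\le\max_x\psi(x)+ph^2.
$$

It therefore suffices to estimate $\psi$ at $O(\epsilon^{-p/2})$ points using Lemma 1.

For the lower bound, note that $y_1,\dots,y_p$ and $|y|^2$ are coordinates of $Mz^*(y)$. So there is a map $G'$, equal to a linear function of $z$ plus a function of $\theta$, with

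$$
G'(\theta,z^*(y))=(y-\theta,\ |y|^2-|\theta|^2).
$$

Use $G'$ in place of $G$. The identity $|y-\theta|^2=(|y|^2-|\theta|^2)-2\theta\cdot(y-\theta)$ gives the conclusion of (12) with exponent 2 in place of $1+\eta$. Lemma 7 and the proof of Theorem 2(a) then apply with $2+\eta$ in place of $1+2\eta$ in (13) and (14). All constraints have the required additive form, and the exponent is at least $p/(2+\eta)$. Letting $k\to\infty$ completes the proof. ∎

### 7.5. Proof of Theorem 3

**Proof.** Take the model whose constraint functions are $c_0\operatorname{dist}(z,K)$, the coordinates of $\pm c_0G$, and the constant $-1$. Then $\phi=c_0\Gamma$ and $\chi=0$. Let $l$ be the largest integer with $\epsilon/c_0\le c_1b^{-l(1+2\eta)}$. By (13), each test point $\theta^a$ has an index $i$ with $P_i(\theta^a)\in[-1,1]^n$ and $|P_i(\theta^a)-z^a|\le w$.

If the same map $P$ serves two test points, its values there are at least $3w$ apart. Some coordinate then differs by at least $3w/\sqrt n$. The two points consequently have different sign patterns for the $O(1/w)$ polynomials

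$$
[P]_j-e,\qquad 1\le j\le n,\quad e\in(w/\sqrt n)\mathbb Z\cap[-1,1].
$$

By (F3), one map serves at most $C(D/w)^p$ test points. Hence

$$
JD^p\ge c\,b^{pl}w^p\ge c\,\epsilon^{-p(1-\eta/2)/(1+2\eta)}\ge c\,\epsilon^{-p(1-3\eta)}.\qquad∎
$$

### 7.6. Proof of Theorem 4

Encoding a Boolean vector in the digits of a real variable is an established device [11, 12]. To obtain the exact exponent, we need linear constraints that read those digits with almost no loss of precision.

Let $b=2^k$ with $k\ge2$, and first consider one parameter $\theta\in[0,1]$. For $1\le l\le L$, the recourse variables include a probability vector $\pi_l$ on $\{0,\dots,b-1\}$. For $l'<l$, they include a joint distribution $\pi_{l'l}$ with marginals $\pi_{l'}$ and $\pi_l$. These conditions define a polytope. Put

$$
Y_{ld}=(\theta-db^{-l})\,\pi_l(d)-\sum_{l'<l}b^{-l'}\sum_e e\,\pi_{l'l}(e,d),
$$

and take as constraint functions

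$$
-Y_{ld}\qquad\text{and}\qquad Y_{ld}-b^{-l}\pi_l(d). \tag{15}
$$

They are separately affine in $\theta$ and $\pi$, and 1-Lipschitz in $\theta$. For every $\theta$, point masses at its first $L$ digits make all of them nonpositive.

**Lemma 8.** *Let $\theta=\sum_{l=1}^Ld_lb^{-l}+b^{-L}/2$, with integer digits $d_l\in[b/4,3b/4)$. If every function in (15) is at most $2\epsilon$, then $1-\pi_l(d_l)\le2b(5b)^L\epsilon$ for all $l$.*

**Proof.** The remainders $\varrho_l=b^l(\theta-\sum_{l'\le l}d_{l'}b^{-l'})$ lie in $[1/4,3/4]$. Put $E_l=b^{-l}\sum_d|d-d_l|\,\pi_l(d)$. The marginal conditions give

$$
Y_{ld}=b^{-l}(d_l-d+\varrho_l)\pi_l(d)+Q_{ld},\qquad Q_{ld}=\sum_{l'<l}b^{-l'}\sum_e(d_{l'}-e)\,\pi_{l'l}(e,d),
$$

and $\sum_d|Q_{ld}|\le\sum_{l'<l}E_{l'}$.

Use the first constraint in (15) when $d>d_l$ and the second when $d<d_l$. In both cases,

$$
\tfrac14b^{-l}|d-d_l|\,\pi_l(d)\le2\epsilon+|Q_{ld}|.
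$$

Summing over $d$ gives $E_l\le4(2b\epsilon+\sum_{l'<l}E_{l'})$. By induction, $E_l\le2b\,5^l\epsilon$. The claim follows from $1-\pi_l(d_l)\le b^lE_l$. ∎

**Proof.** [Theorem 4] Take a formula with $V$ variables and $N\ge1$ clauses, none of which is a tautology. Put $L=\lceil V/(p(k-1))\rceil$, and use one copy of the construction above for each of the $p$ parameters. Assign at most $k-1$ Boolean variables to each of the $pL$ digit positions. A digit $d$ sets its variables according to the bits of $d\bmod(b/2)$. Every assignment can then be encoded by digits in $[b/4,3b/4)$.

Add to the recourse variables a probability vector $y$ on the clauses. For each literal of each clause $i$, include in the definition of $\mathcal Z$ the condition that $y_i$ is at most the probability that the literal is false under the relevant $\pi_l$. This condition is linear. The polytope is nonempty because some assignment violates a clause. Set

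$$
\epsilon=\frac1{4Nb(5b)^L}.
$$

If the formula is unsatisfiable, the digits of every $\theta$ encode an assignment that violates some clause. Point masses at those digits and at that clause show that $\chi\le0$.

If the formula is satisfiable, encode a satisfying assignment in $\theta$ as in Lemma 8. Suppose that some point of $\mathcal Z$ makes all constraints at most $2\epsilon$. Each clause has a true literal, so Lemma 8 gives $y_i\le1/(2N)$ for every $i$. This contradicts $\sum_iy_i=1$. Hence $\chi\ge2\epsilon$.

After $\epsilon$ is subtracted from every constraint function, the two cases become $\chi\le-\epsilon$ and $\chi\ge\epsilon$. For fixed $p$ and $k$, the model has polynomial size. An algorithm as in the theorem would decide satisfiability in time

$$
\mathrm{poly}(V,N)\,(5b)^{L(p-\xi)}\le\mathrm{poly}(V,N)\,2^{V(1-\xi/p)(k+\log_25)/(k-1)}.
$$

For a sufficiently large fixed $k$, the coefficient of $V$ in the exponent is less than 1. This contradicts SETH. ∎
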